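# How large can a chance score be? An information-budget analysis of fuzzy filter scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rajbongshi, Sathiyaseelan and Khan used a variance–fuzziness identity to find the large-sample mean chance level of an irrelevant feature under a fixed fuzzy partition. We estimate every quantile of the chance score from the median upwards, from both sides. The result holds at every sample size, for any number of terms and for any strong fuzzy partition chosen without the labels. The value exceeded with probability $e^{-u}$ equals, up to an explicit additive error, the largest score attainable by a fuzzy labelling that carries at most $u$ nats. The error is set by the variance–fuzziness identity, with constants depending only on the class proportions. We treat the two-class fuzzy soft discrimination score and multi-class fuzzy mutual information. For the latter, the error is on the square-root scale and has an extra logarithmic factor. The mean and the tail respond differently to fuzziness. Consider $K$ independent, continuous, irrelevant features on $N$ observations, with $1\ll\log K\ll N$ and fixed class proportions. With a fixed number $T$ of equally spaced triangular terms on the ranks, the mean chance information is more than a third below that of $T$ crisp terms. The largest of the $K$ values is lower only by the fraction $\frac13(1-\cos\frac{\pi}{T-1})$.

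**Keywords:** Fuzzy partition; Feature selection; Fuzzy mutual information; Permutation distribution; Information bottleneck; Large deviations

## 1 Introduction

A filter method ranks features by a score, and it errs when an irrelevant feature outscores a relevant one. For scores built from fuzzy linguistic terms, Rajbongshi, Sathiyaseelan and Khan [1] explained why overlap between the terms reduces such chance scores. Their variance–fuzziness identity subtracts the fuzziness of a partition from the variance of its crisp counterpart. Their Theorem 3 turns this into large-sample mean chance levels for the fuzzy soft discrimination score (FSDS) and for fuzzy mutual information.

A relevant feature, however, has to beat the best of its irrelevant competitors. With $K$ competitors, the deciding quantity is the score reached with probability about $1/K$. How does fuzziness change that quantity, when the sample is finite and the partition is fitted to it? The tail bound in [1, Proposition 2] has the same exponent for every partition, so it cannot say.

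Our answer is that rare random labellings behave like the most favourable *fuzzy* labellings within an information budget. The two differ by a noise of bounded variance in every direction, and the variance–fuzziness identity measures the effect of this noise on a score. We prove the following.

1. *A coupling theorem* (Theorem 1) between events of probability $e^{-u}$ and fuzzy labellings of cost at most $u$. It works in both directions, keeps the class counts fixed, and has a constant free of $N$ and $u$.

2. *A formula for all upper quantiles* (Theorem 2, the main result). It has leading constant one and covers every partition chosen without the labels, even one with more terms than observations.

3. *Finite-sample means and optimality* (Theorem 3). The mean chance levels of [1] receive error bounds. For fixed class proportions, the order of the error in Theorem 2 cannot be reduced in general, except possibly for the logarithm in the case of mutual information.

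4. *The best of many irrelevant features* (Section 5), for independent continuous features and rank-based partitions. Mean and maximum can order two partitions in opposite ways.

The scores and the identity are taken from [1]. Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 contain the results, Section 6 their limitations, and Section 7 the conclusion. Auxiliary proofs are in Appendix A.

## 2 Related work

*Mean chance levels.* The bias of plug-in information is classical [2]. Vinh et al. [3] study its permutation mean for crisp partitions, and Goldfeld et al. [4] relate the mean divergence of a smoothed empirical law to a $\chi^2$ mutual information, which is the role of our quantity $d$. The closest work is [1]. Its Theorem 3 is asymptotic and assumes a fixed partition.

*Concentration.* Mardia et al. [5] and Agrawal [6] bound the tails of the multinomial relative entropy. These crisp bounds have exponential rate one, whereas we find a rate that depends on the partition. Sambale and Sinulis [7] prove sub-Gaussian bounds for convex Lipschitz functions of a labelling with fixed counts. Dilworth and Montgomery-Smith [8] give two-sided tail estimates for norms of Rademacher sums through the mean and a variational quantity, up to multiplicative constants. Theorem 2 has a similar form, with constant one on the variational term. That constant matters here, because the effect of fuzziness is itself typically a constant factor.

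*Nonlinear large deviations.* Approximating a tail by an entropy minimisation over product laws is the programme of Chatterjee and Dembo [9], developed by Eldan [10] and Augeri [11]. The nearest statement we know is [11, Theorem 2.12]. It is an upper tail bound for independent Bernoulli variables, with the threshold shifted by the Rademacher width of the gradients and a logarithmic term involving the dimension in the exponent. It applies to general smooth functions. For our scores, we obtain both directions, with fixed class counts and no dimension term in the exponent. Such a term would dominate for $u\ll\log N$. For a single mean under sampling without replacement, Shekhar and Ramdas [12] construct confidence intervals from rate functions.

*Borrowed tools.* Representing a law by its successive conditional laws and applying the entropy chain rule is the idea behind Marton's coupling [13] and the Föllmer drift [14]. Passing between fixed and random counts by changing few labels goes back to Hájek [15]. For mutual information, our variational problem is an information bottleneck [16] with a prescribed marginal. The coefficient $\eta$ below is a version of the strong data-processing constant [17].

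## 3 Setting and the scores

There are $N$ observations in $C\ge2$ classes, with fixed counts $n_c\ge1$. Put
$$q_c=\frac{n_c}N,\qquad q_*=\min_c q_c,\qquad H=\sum_c\frac1{q_c},\qquad h=\frac HN .$$
Logarithms are natural. For vectors and matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the entrywise Euclidean norm and inner product.

**Definition 1 (memberships).** A strong fuzzy partition of the sample is an $N\times T$ matrix $(\mu_{it})$ whose rows are probability vectors. Its term masses, variances and fuzziness values are
$$m_t=\frac1N\sum_i\mu_{it},\qquad \sigma_t^2=\frac1N\sum_i(\mu_{it}-m_t)^2,\qquad F_t=\frac1N\sum_i\mu_{it}(1-\mu_{it}).$$

Terms of mass zero are discarded. The identity of [1, Theorem 1], applied to the empirical law, reads
$$\sigma_t^2=m_t(1-m_t)-F_t,\qquad d:=\sum_t\frac{\sigma_t^2}{m_t}=T-1-\sum_t\frac{F_t}{m_t}.\tag{1}$$
We assume $d>0$, since otherwise both scores below vanish identically.

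**Definition 2 (labellings and their cost).** A fuzzy labelling is an $N\times C$ matrix $p$ whose rows $p_i$ are probability vectors and whose column sums are $n_1,\dots,n_C$. These matrices form a set $\mathcal P$, and those with entries in $\{0,1\}$ form the subset $\Omega$. The cost of any matrix with probability rows is
$$R(p)=\sum_i \mathrm{KL}(p_i\|q).$$

**Definition 3 (profiles and scores).** For $p\in\mathcal P$, the class profiles are $M^c_t=n_c^{-1}\sum_i\mu_{it}p_{ic}$. Set
$$\Phi(p)=\sum_t|M^1_t-M^2_t|\quad(C=2),\qquad J(p)=\sum_c n_c\,\mathrm{KL}(M^c\|m).$$

At the observed labelling, $\Phi$ is the estimated FSDS and $J$ is $N$ times the fuzzy mutual information of [1]. With $w_{tc}=n_cm_t$, $x_{tc}=M_t^c/m_t$ and $f(x)=x\log x-x+1$, we have
$$J=\sum_{t,c}w_{tc}f(x_{tc}).$$
We also use Pearson's statistic $\chi^2=\sum_{t,c}w_{tc}(x_{tc}-1)^2$.

A feature is irrelevant if its values are independent and have the same law in all classes. List the observations in random order. The labelling $Y$ is then uniform on $\Omega$ and independent of the feature values. We allow $\mu$ to be any function of those values, which includes centres placed at sample percentiles, and we condition on them. Thus **$\mu$ is an arbitrary fixed matrix and $Y$ is uniform on $\Omega$**. For $A\subset\Omega$ we write $\Pr(A)=|A|/|\Omega|$.

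**Definition 4 (chance quantile and budget curve).** For a continuous score $S:\mathcal P\to\mathbb R$ and $u\ge0$, let
$$Q_S(u)=\max\{z:\Pr(S(Y)\ge z)\ge e^{-u}\},\qquad \Gamma_S(u)=\max\{S(p):p\in\mathcal P,\ R(p)\le u\}.$$

The next result explains the budget curve. Its proof is in Appendix A.

**Proposition 1 (meaning of the budget).** *Let $\eta=\sup\{J(p)/R(p):p\in\mathcal P,\ R(p)>0\}$.*

*(a) We have $\eta\le1$. For two classes, $\Phi^2\le2hJ$.*

*(b) Suppose a crisp partition of the sample has the same term masses as $\mu$. For every continuous function $S$ of the profiles, $\Gamma_S(u)\le\Gamma_S^{\rm crisp}(\eta u)$.*

Fuzziness therefore acts at least as strongly as cutting the budget by the factor $\eta$.

## 4 Chance as an information budget

Throughout, put
$$L=2+\log(1/q_*),\qquad b=5\sqrt{C-1}+2\sqrt L .$$

### 4.1 The coupling theorem

For a random matrix $D$, define
$$\|D\|=\sup_{|a|=1}\big(\mathrm E\langle a,D\rangle^2\big)^{1/2},$$
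where $a$ is deterministic. This is a norm, and $\|D\|^2\le \mathrm E|D|^2$. We need two lemmas, proved in Appendix A.

**Lemma 1 (elementary inequalities).** *For $x\ge0$,*
$$x\log^2x\le(2+\log_+x)f(x),\qquad \big|f(x)-\tfrac12(x-1)^2\big|\le\tfrac12|x-1|^3 .$$
*For every probability vector $r$ on the classes,*
$$|r-q|^2\le \mathrm{KL}(r\|q),\qquad \sum_c r_c\log^2(r_c/q_c)\le L\,\mathrm{KL}(r\|q).$$

**Lemma 2 (three adjustments).**

*(a) Let $p\in\mathcal P$ have cost $r>v\ge0$. There is $p'\in\mathcal P$ with $R(p')\le v$ and $|p-p'|\le(r-v)/\sqrt r\le2(\sqrt r-\sqrt v)$.*

*(b) Let $p$ have probability rows with average $\bar p$. There is $p'\in\mathcal P$ with $R(p')\le R(p)$ and $|p-p'|^2\le2N\sum_c(\bar p_c-q_c)^2/q_c$.*

*(c) Let $k,k'$ be count vectors with sum $N$. There is a random map $y\mapsto y'$ from crisp labellings with counts $k$ to those with counts $k'$ that sends the uniform law to the uniform law and satisfies, for each $y$,*
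$$\|y'-y\|^2\le2\sum_{c:\,k_c>k_c'}(k_c-k_c')^2/k_c .$$

**Theorem 1 (coupling).** *Let $u\ge\log2$ and $A\subset\Omega$.*

*(a) If $\Pr(A)\ge e^{-u}$, there are jointly distributed $Z$ and $P$ such that $Z$ is uniform on $A$, $P\in\mathcal P$, $R(P)\le u$ and $\|Z-P\|\le b$.*

*(b) If $\Pr(A)\le e^{-u}$, then for every $p\in\mathcal P$ with $R(p)\le u$ there is a random $Z\in\Omega\setminus A$ with $\|Z-p\|\le b$.*

*Proof.* We use the following observation twice. Let $Z'$ be a random crisp labelling with arbitrary counts, and let $p_i=\mathrm E[Z'_i\mid Z_1',\dots,Z'_{i-1}]$. The variables $\langle a_i,Z_i'-p_i\rangle$ are martingale differences. Their conditional variances are at most $\frac14(\max_ca_{ic}-\min_ca_{ic})^2\le\frac12|a_i|^2$. Hence
$$\|Z'-p\|\le1/\sqrt2.\tag{2}$$

(a) Take $Z$ uniform on $A$, and independently take $B$ multinomial with parameters $N,q$. Use Lemma 2(c) to change $Z$ into a labelling $Z'$ with counts $B$. Since $\mathrm E\sum_c(B_c-n_c)^2/n_c=C-1$,
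$$\|Z-Z'\|\le\sqrt{2(C-1)}.\tag{3}$$
This procedure sends the uniform law on $\Omega$ to the product law $q^{\otimes N}$. The law of $Z$ has density at most $e^u$ with respect to the former, so the law of $Z'$ has density at most $e^u$ with respect to the latter.

Define $p_i$ as above, and let $c_i$ be the class that $Z'$ gives to observation $i$. The log-density at $Z'$ is
$$\Lambda=\sum_i\log(p_{ic_i}/q_{c_i})\le u.$$
Given the past, the $i$th summand has mean $\mathrm{KL}(p_i\|q)$. By Lemma 1, its conditional variance is at most $L$ times that mean. Therefore $\mathrm ER(p)=\mathrm E\Lambda\le u$, and orthogonality of martingale differences gives
$$\mathrm E(R(p)-u)_+^2\le \mathrm E(R(p)-\Lambda)^2\le L\,\mathrm ER(p)\le Lu.\tag{4}$$

Next we restore the column sums. We have
$$N(\bar p_c-q_c)=(B_c-n_c)-\sum_i(Z'_{ic}-p_{ic}),$$
so $\mathrm E\bar p_c=q_c$. The first term has second moment $Nq_c(1-q_c)$. The second has second moment $\mathrm E\sum_ip_{ic}(1-p_{ic})$, which is at most $Nq_c(1-q_c)$ by concavity. Thus $N\,\mathrm E(\bar p_c-q_c)^2\le4q_c(1-q_c)$. Lemma 2(b) gives $p'\in\mathcal P$ with $R(p')\le R(p)$ and
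$$\mathrm E|p-p'|^2\le8(C-1).\tag{5}$$

If $R(p')\le u$, put $P=p'$. Otherwise obtain $P$ from Lemma 2(a) with $v=u$. In both cases $|P-p'|\le(R(p)-u)_+/\sqrt u$, so $\|P-p'\|\le\sqrt L$ by (4). Adding (2), (3) and (5),
$$\|Z-P\|\le3\sqrt{2(C-1)}+1/\sqrt2+\sqrt L\le b.$$

(b) Let $v\ge0$ solve $v+2\sqrt{Lv}=u-\log2$. Then $\sqrt u\le\sqrt v+\sqrt L$. By Lemma 2(a), there is $p^\circ\in\mathcal P$ with $R(p^\circ)\le v$ and $|p-p^\circ|\le2\sqrt L$.

Draw the rows of $Z'$ independently with laws $p_i^\circ$. Use Lemma 2(c) to change $Z'$ into $Z''\in\Omega$. The class counts of $Z'$ have means $n_c$ and variances at most $n_c(1-q_c)$, and every denominator in Lemma 2(c) now exceeds the corresponding $n_c$. Together with (2), this gives
$$\|Z''-p^\circ\|\le\sqrt{2(C-1)}+1/\sqrt2 .$$

Let $\Lambda$ be the log-density of the law of $Z'$ with respect to $q^{\otimes N}$, evaluated at $Z'$. It has mean at most $v$ and variance at most $Lv$. By Chebyshev's inequality, $\Lambda>u-\log2$ has probability at most $1/4$. (If $v=0$, then $\Lambda=0$.) The map from $Z'$ to $Z''$ sends $q^{\otimes N}$ to the uniform law on $\Omega$, so a change of measure gives
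$$\Pr(Z''\in A)\le\tfrac14+e^{u-\log 2}\Pr(A)\le\tfrac34 .$$
Let $Z$ have the law of $Z''$ conditioned on $Z''\notin A$. Conditioning multiplies second moments by at most four. Hence
$$\|Z-p\|\le2\sqrt{2(C-1)}+\sqrt2+2\sqrt L\le b.\qquad\square$$

The Euclidean distance between the coupled labellings can be of order $\sqrt N$. The theorem is useful because their difference is bounded in mean square in each fixed direction, and a profile-based score sees only the directions given by the terms.

### 4.2 Chance quantiles of irrelevant features

Say that a score $S$ has *sensitivity* $\ell$ if
$$\mathrm E|S(P)-S(P')|\le\ell\,\|P-P'\|$$
for all jointly distributed $P,P'\in\mathcal P$. In particular, $S$ is then $\ell$-Lipschitz. It need not be convex.

**Theorem 2 (all upper quantiles).** *The following hold for all class counts, every strong fuzzy partition of the sample with $d>0$, and every $u\ge\log2$.*

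*(a) If $S$ has sensitivity $\ell$, then $|Q_S(u)-\Gamma_S(u)|\le b\ell$.*

*(b) For two classes,*
$$|Q_\Phi(u)-\Gamma_\Phi(u)|\le b\sqrt{Hh}\,\sum_t\sqrt{m_t(1-m_t)-F_t}.$$

*(c) For any number of classes, with $\beta=b\sqrt{Hd}$ and $d=T-1-\sum_tF_t/m_t$,*
$$\Big|\sqrt{Q_J(u)}-\sqrt{\Gamma_J(u)}\Big|\le\beta\Big[4+\log\Big(1+\frac{\sqrt{\Gamma_J(u)}}{\beta}\Big)\Big].$$

*Proof.* (a) Apply Theorem 1(a) to $A=\{S\ge Q_S(u)\}$. Then
$$Q_S(u)\le \mathrm ES(Z)\le \mathrm ES(P)+b\ell\le\Gamma_S(u)+b\ell .$$
The event $\{S>Q_S(u)\}$ has probability less than $e^{-u}$. Apply Theorem 1(b) to it, with $p$ attaining $\Gamma_S(u)$. Then $\Gamma_S(u)\le \mathrm ES(Z)+b\ell\le Q_S(u)+b\ell$.

(b) On $\mathcal P$ we have $M_t^1-M_t^2=h\sum_i(\mu_{it}-m_t)p_{i1}$. The coefficients of this linear form have norm $h\sqrt N\sigma_t=\sqrt{Hh}\,\sigma_t$. So $\Phi$ has sensitivity $\sqrt{Hh}\sum_t\sigma_t$. Now use (a) and (1).

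(c) The function $\sqrt J$ has unbounded slope at an empty cell, so we truncate it. For $P,P'\in\mathcal P$ with ratios $x,x'$,
$$\mathrm E\sum_{t,c}w_{tc}(x_{tc}-x'_{tc})^2=\sum_{t,c}\frac{\mathrm E\big(\sum_i(\mu_{it}-m_t)(P_{ic}-P'_{ic})\big)^2}{n_cm_t}\le Hd\,\|P-P'\|^2.\tag{6}$$

Let $g(x)=\operatorname{sign}(x-1)\sqrt{f(x)}$, so that $g'(x)=|\log x|/(2\sqrt{f(x)})$ for $x\ne0,1$. For $x>1$, Lemma 1 gives $\log^2x/f(x)\le(2+\log x)/x\le2$, so $g'(x)\le1/\sqrt2$. For $x<1$ we have $f(x)\ge(1-x)^2/2$ and $x\log(1/x)\le1-x$, so
$$g'(x)\le\frac{\log(1/x)}{\sqrt2\,(1-x)}\le\frac{\log(e/x)}{\sqrt2}.$$

Put
$$\gamma=\sqrt{\Gamma_J(u)},\qquad \varepsilon=\frac{\beta}{16(\beta+\gamma)},\qquad \kappa=\log(e/\varepsilon),\qquad\delta=\varepsilon\kappa .$$
Then $\delta<1/4$ and $\delta\gamma\le\kappa\beta/16$. Define
$$S_\varepsilon=\Big(\sum_{t,c}w_{tc}\,g(\max\{x_{tc},\varepsilon\})^2\Big)^{1/2}.$$
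By the derivative bounds, the triangle inequality and (6), this score has sensitivity $\kappa\sqrt{Hd/2}$.

On $[0,\varepsilon]$, $f$ decreases from $1$ to $1-\delta$. Hence $(1-\delta)J\le S_\varepsilon^2\le J$, and so $S_\varepsilon\le\sqrt J\le(1+\delta)S_\varepsilon$. Part (a), applied to $S_\varepsilon$, yields
$$\frac{\gamma}{1+\delta}-\frac{\kappa\beta}{\sqrt2}\le\sqrt{Q_J(u)}\le(1+\delta)\Big(\gamma+\frac{\kappa\beta}{\sqrt2}\Big).$$
Both ends are within $\kappa\beta\big(\frac1{16}+\frac{5}{4\sqrt2}\big)<\kappa\beta$ of $\gamma$. Finally, $\kappa\le4+\log(1+\gamma/\beta)$. $\square$

Suppose the class proportions stay away from zero. Then
$$\frac{Q_J(u)}{\Gamma_J(u)}\to1\quad\text{whenever}\quad\frac{\Gamma_J(u)}{d}\to\infty,$$
however $N$, $T$, $u$ and the term masses vary. Likewise $Q_\Phi/\Gamma_\Phi\to1$ whenever $\Gamma_\Phi(u)/(\sqrt h\sum_t\sigma_t)\to\infty$. The scales $d$ and $\sqrt h\sum_t\sigma_t$, which give the chance levels in [1], have become the error terms of a formula for the upper half of the distribution.

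### 4.3 Means and the size of the error

Below, $\asymp$ denotes equality up to positive factors depending only on $q_*$.

**Theorem 3 (means and orders of magnitude).** *For every strong fuzzy partition of the sample with $d>0$, the following hold. Statements about $\Phi$ assume two classes.*

*(a) We have $\mathrm EJ(Y)\le(C-1)Nd/(N-1)$ and*
$$\Big|\mathrm EJ(Y)-\frac{(C-1)N}{2(N-1)}\,d\Big|\le\frac H{\sqrt N}\sum_t\frac{\sigma_t^3}{m_t^2}.$$

*(b) For $N\ge3$ and an absolute constant $c_0$,*
$$\Big|\mathrm E\Phi(Y)-\sqrt{\frac{2hN}{\pi(N-1)}}\sum_t\sigma_t\Big|\le c_0Th .$$

*(c) For $u\ge\log(32/q_*^2)$,*
$$Q_J(u)\asymp\Gamma_J(u)+d,\qquad Q_\Phi(u)\asymp\Gamma_\Phi(u)+\sqrt h\sum_t\sigma_t .$$

*Proof.* (a) Let $W_{tc}=\sum_i(\mu_{it}-m_t)Y_{ic}=w_{tc}(x_{tc}-1)$. The variance formula for sampling without replacement gives
$$\mathrm EW_{tc}^2=\frac{q_c(1-q_c)N^2\sigma_t^2}{N-1},\qquad \mathrm E\chi^2=\frac{(C-1)Nd}{N-1}.\tag{7}$$
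The first claim follows from $f(x)\le(x-1)^2$.

Hoeffding [18, Theorem 4] proved that the expectation of a continuous convex function of a sample sum is no larger without replacement than with it. Since $\sum_i(\mu_{it}-m_t)^4\le N^2\sigma_t^4$, this gives
$$\mathrm EW_{tc}^2\le q_cN\sigma_t^2,\qquad \mathrm EW_{tc}^4\le(q_c+3q_c^2)N^2\sigma_t^4\le4q_cN^2\sigma_t^4.\tag{8}$$
By the Cauchy–Schwarz inequality, $\mathrm E|W_{tc}|^3\le2q_cN^{3/2}\sigma_t^3$. Lemma 1 gives $|J-\chi^2/2|\le\sum_{t,c}|W_{tc}|^3/(2w_{tc}^2)$. Taking expectations proves the second claim.

(b) We use Goldstein's $L^1$ combinatorial central limit theorem [19]. Let $(a_{ij})$ be an $N\times N$ array, $N\ge3$, with zero row and column sums and $s^2=\sum a_{ij}^2/(N-1)>0$. For a uniform permutation $\omega$, the Wasserstein-1 distance between $s^{-1}\sum_ia_{i\omega(i)}$ and a standard normal variable is at most $c_0\sum|a_{ij}|^3/((N-1)s^3)$. Consequently $\mathrm E|\sum_ia_{i\omega(i)}|$ is within $c_0\max|a_{ij}|$ of $s\sqrt{2/\pi}$.

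For a term with $\sigma_t>0$, take $a_{ij}=(\mu_{it}-m_t)z_j$, where $n_1$ of the $z_j$ equal $1/n_1$ and the rest equal $-1/n_2$. The sum has the law of $M^1_t-M^2_t$, with $s^2=hN\sigma_t^2/(N-1)$ and $\max|a_{ij}|\le h$. Terms with $\sigma_t=0$ contribute nothing. Add over $t$.

(c) By (7), (8) and $q_c(1-q_c)^2\ge q_*^2/2$, we have $\mathrm EW_{tc}^4\le k(\mathrm EW_{tc}^2)^2$ with $k=8/q_*^2$. Hölder's inequality then gives $\mathrm EW_{tc}^2\le k(\mathrm E|W_{tc}|)^2$. By Minkowski's inequality, each of $\chi^2$ and $\Phi=h\sum_t|W_{t1}|$ has second moment at most $k$ times its squared mean. By the Paley–Zygmund inequality, each reaches half its mean with probability at least $q_*^2/32$.

Since $x_{tc}\le1/q_*$ and $f''(x)=1/x$, we have $J\ge q_*\chi^2/2$. Also $\mathrm E\Phi\ge\sqrt{h/k}\sum_t\sigma_t$ by (7). Therefore
$$Q_J(u)\ge\frac{q_*d}4,\qquad Q_\Phi(u)\ge\frac{q_*}{6}\sqrt h\sum_t\sigma_t.\tag{9}$$
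For $\Phi$, combine (9) with Theorem 2(b). For $J$, use $\log(1+z)\le1+z/2$ in Theorem 2(c) to get $|\sqrt{Q_J}-\sqrt{\Gamma_J}|\le5\beta+\frac12\sqrt{\Gamma_J}$, and combine this with (9). All constants depend only on $q_*$, because $C\le1/q_*$. $\square$

For a fixed partition with positive population masses, and class proportions with positive limits, $m_t$ and $\sigma_t$ converge almost surely. Parts (a) and (b) and bounded convergence then recover both chance levels of [1, Theorem 3], as limits of the actual unconditional means.

The bounds (9) also show that the errors in Theorem 2 are needed. By Proposition 1, $\Gamma_J(u)\le u$ and $\Gamma_\Phi(u)\le\sqrt{2hu}$. Fix $q$ and $u\ge\log(32/q_*^2)$. Along any sequence of partitions with $d\to\infty$, the gap $\sqrt{Q_J}-\sqrt{\Gamma_J}$ has order $\sqrt d$. Along any sequence with $\sum_t\sigma_t\to\infty$, the gap $Q_\Phi-\Gamma_\Phi$ has order $\sqrt h\sum_t\sigma_t$.

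### 4.4 The budget curve for moderate budgets

Let $F_{st}=N^{-1}\sum_i\mu_{is}\mu_{it}$ be the overlap of two terms. Averaging the variance of a vector $g\in\mathbb R^T$ under the rows of $\mu$ gives the quadratic-form version of (1):
$$\frac1N\sum_i\Big(\sum_t\mu_{it}g_t\Big)^2=\sum_tm_tg_t^2-\sum_{s<t}F_{st}(g_s-g_t)^2 .$$
Restrict this form to $\sum_tm_tg_t=0$, with squared norm $\sum_tm_tg_t^2$. Its trace is $d$. Let $\lambda\in(0,1]$ be its largest eigenvalue, which is $1$ for a crisp partition. Put $m_*=\min_tm_t$ and
$$\tau^2=\max_{U\subset\{1,\dots,T\}}\frac1N\sum_i\Big(\sum_{t\in U}(\mu_{it}-m_t)\Big)^2 .$$

**Proposition 2 (moderate budgets).** *Let $u>0$. The implied constants below are absolute.*

*(a) If $\rho=\sqrt{2u/(\lambda Nm_*q_*)}\le\frac12$, then $\Gamma_J(u)=\lambda u\,(1+O(\rho))$.*

*(b) If $C=2$ and $\rho=\sqrt{2hu}/\tau\le\frac12$, then $\Gamma_\Phi(u)=2\tau\sqrt{2hu}\,(1+O(\rho))$.*

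The proof is in Appendix A. The mean of $J$ is thus governed by the trace $d$, while its tail in this range is governed by the top eigenvalue $\lambda$.

## 5 The best of many irrelevant features

Call a partition *rank-based* if the observation of rank $i$ receives the $i$th row of a fixed matrix $\mu$.

**Corollary 1 (largest chance score).** *Score $K\ge9$ mutually independent irrelevant features with atomless laws, using the same rank-based partition with $d>0$. Put $u=\log K$. Each bound of Theorem 2 holds with probability at least $1-2e^{-\sqrt u}$ when the quantile is replaced by the largest of the $K$ scores and $b$ is replaced by $b+2$.*

*Proof.* Listing the labels in the rank order of each feature gives $K$ independent uniform elements of $\Omega$. The largest value of $S$ exceeds $Q_S(u+\sqrt u)$ with probability at most $e^{-\sqrt u}$. It falls below $Q_S(u-\sqrt u)$ with probability at most $\exp(-e^{\sqrt u})\le e^{-\sqrt u}$. Note that $u-\sqrt u\ge\log2$.

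If $S$ has sensitivity $\ell$, Lemma 2(a) gives $|\Gamma_S(u)-\Gamma_S(v)|\le2\ell|\sqrt u-\sqrt v|$. This is at most $2\ell$ for $v=u\pm\sqrt u$, which proves the analogues of (a) and (b). For (c), apply this to $S_\varepsilon$, with $b+2$ in the definition of $\beta$, and conclude as in Theorem 2. $\square$

*Triangular partitions.* Fix $T\ge2$ and the class proportions. Place triangular terms at $T$ equally spaced centres from $0$ to $1$, and evaluate them at the scaled ranks $(i-\frac12)/N$.

As $N\to\infty$, the matrix $(F_{st}/m_s)$ converges. Its diagonal entries tend to $2/3$. Entries for adjacent terms tend to $1/6$ in interior rows and to $1/3$ in the two end rows, and all others vanish. The vectors $g_t=\cos(\pi j(t-1)/(T-1))$, for $0\le j\le T-1$, are eigenvectors of the limit, with eigenvalues $\frac13(2+\cos\frac{\pi j}{T-1})$. Hence
$$d\to\frac{2T}3-1,\qquad\lambda\to\frac13\Big(2+\cos\frac\pi{T-1}\Big).$$
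Let $K\to\infty$ with $\log K=o(N)$. Theorem 3(a), Proposition 2(a) and Corollary 1 give Table 1.

**Table 1.** Limits for rank-based partitions with fixed $T$, fixed class proportions and positive limiting term masses. The last column is a limit in probability.

| Partition | $2\,\mathrm EJ/(C-1)$ | Largest of $K$ values of $J$, divided by $\log K$ |
|---|---|---|
| Crisp, $T$ terms | $T-1$ | $1$ |
| Triangular, $T$ terms | $2T/3-1$ | $\frac13\big(2+\cos\frac{\pi}{T-1}\big)$ |
| Crisp median split | $1$ | $1$ |
| Triangular, 3 terms | $1$ | $2/3$ |
| Triangular, 4 terms | $5/3$ | $5/6$ |

*Mean against maximum.* Three triangular terms have the same mean chance level as a median split, but their largest chance score is a third lower. Four triangular terms have a higher mean than the median split and a lower maximum. Against $T$ crisp terms, the mean falls by more than a third for every $T$, while the relative gain in the maximum is only of order $T^{-2}$.

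## 6 Discussion

The fuzzy Miller–Madow correction of [1] centres the score of one irrelevant feature. In the setting of Table 1, it subtracts a bounded amount from $J$, whereas the best irrelevant feature scores about $\lambda\log K$. Partitions with different $\lambda$ therefore remain on different scales after centring. When $\log K$ is comparable with $N$, or some terms have very small mass, Proposition 2 may cease to apply. Theorem 2 and Corollary 1 still hold, with the full budget curve.

*Limitations.* First, the results concern irrelevant features and partitions chosen without the labels. They do not measure the signal that fuzziness may remove. Second, the constants are conservative ($b\approx8.3$ for two equal classes) and grow with class imbalance. At conventional significance levels, a permutation test will give much tighter thresholds. Third, we have not determined whether the logarithm in Theorem 2(c) is necessary. Fourth, $\Gamma_J$ is the maximum of a convex function, and we give no efficient general algorithm for it. Finally, the paper is theoretical and reports no experiments.

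## 7 Conclusion

For an irrelevant feature and a strong fuzzy partition chosen without the labels, the score reached with probability $e^{-u}\le\frac12$ is approximated by the best score available to a fuzzy labelling of cost at most $u$. The variance–fuzziness identity controls the error at every sample size and for any number of terms. This extends the mean chance levels of [1] to the quantiles that decide a ranking, and shows that the benefit of fuzziness there can differ substantially from its benefit on average.

## A Proofs of the lemmas and propositions

*Proof of Proposition 1.* (a) Choose an index $i$ uniformly. Given $i$, draw a term from $\mu_i$ and, independently, a class from $p_i$. Then $R(p)/N$ is the mutual information of class and index, and $J(p)/N$ is that of class and term. Data processing gives $J\le R$. For two classes, $M^1-m=q_2(M^1-M^2)$ and $M^2-m=-q_1(M^1-M^2)$. Pinsker's inequality gives $J\ge\frac12(n_1q_2^2+n_2q_1^2)\Phi^2=\Phi^2/(2h)$.

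(b) Given $p$ with $R(p)\le u$, assign the row $(q_cx_{tc})_c$ to every observation in crisp term $t$. The result belongs to $\mathcal P$. Its crisp profiles equal the fuzzy profiles of $p$, and its cost is $J(p)\le\eta u$. $\square$

*Proof of Lemma 1.* The case $x=0$ follows by continuity. Put $x=e^s$. For $s\le0$, the first inequality reduces to $e^{-s}\ge1-s+s^2/2$. For $s\ge0$, it reduces to $(2+s)e^{-s}-2+s\ge0$. The left side vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$.

For $x\ge1$, the second inequality follows from $|f'''|\le1$. For $x=1-z\le1$, it follows from $f(1-z)=\sum_{j\ge2}z^j/(j(j-1))$.

The positive and negative parts of $r-q$ have equal mass, so $|r-q|^2\le\frac12(\sum_c|r_c-q_c|)^2$. Pinsker's inequality gives the third claim. For the fourth, apply the first at $x=r_c/q_c\le1/q_*$, multiply by $q_c$ and add. $\square$

*Proof of Lemma 2.* (a) Put $p'_i=q+(v/r)(p_i-q)$. Convexity gives $R(p')\le v$. Lemma 1 gives $|p-p'|\le(1-v/r)\sqrt r$.

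(b) We may assume $\bar p\ne q$. Let $\theta_c=(\bar p_c-q_c)_+/\bar p_c$, with $0/0=0$. In each row, remove the fraction $\theta_c$ of entry $c$. Distribute the removed mass among the classes in proportion to $(q_c-\bar p_c)_+$. This applies one Markov kernel to all rows, and that kernel sends $\bar p$ to $q$. So $p'\in\mathcal P$, and data processing gives
$$R(p')\le\sum_i\mathrm{KL}(p_i\|\bar p)=R(p)-N\,\mathrm{KL}(\bar p\|q)\le R(p).$$
Moreover, $|p_i-p_i'|^2\le2(\sum_c\theta_cp_{ic})^2\le2\sum_c\theta_c^2p_{ic}$. Add over $i$ and use $\theta_c^2\bar p_c\le(\bar p_c-q_c)^2/q_c$.

(c) From each class with excess $j_c=k_c-k_c'>0$, choose a uniform subset $U_c$ of size $j_c$. Assign the missing labels to the chosen observations in uniformly random order. The procedure commutes with permutations of the observations, so it preserves uniformity.

For a matrix $a$, let $A_c^2$ be the sum of $|a_i|^2$ over class $c$ of $y$. Then
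$$|\langle a,y'-y\rangle|\le\sqrt2\sum_c\sum_{i\in U_c}|a_i|,\qquad \mathrm E\Big(\sum_{i\in U_c}|a_i|\Big)^2\le j_c\,\mathrm E\sum_{i\in U_c}|a_i|^2=\frac{j_c^2A_c^2}{k_c}.$$
The Minkowski and Cauchy–Schwarz inequalities give $\mathrm E\langle a,y'-y\rangle^2\le2|a|^2\sum_cj_c^2/k_c$, where the sums run over the classes in excess. $\square$

*Proof of Proposition 2.* We first treat a linear score. Let $a$ satisfy $\sum_cq_ca_{ic}=0$ for all $i$ and $\sum_ia_{ic}=0$ for all $c$. Suppose
$$\sum_{i,c}q_ca_{ic}^2\le V,\qquad \theta\max|a_{ic}|\le\rho\le\tfrac12,\qquad\text{where }\theta=\sqrt{2u/V}.$$
If $R(p)\le u$, the Gibbs variational inequality gives
$$\theta\langle a,p\rangle\le u+\sum_i\log\sum_cq_ce^{\theta a_{ic}}\le u+e^\rho\theta^2V/2,$$
so $\langle a,p\rangle\le e^\rho\sqrt{2uV}$. If $\sum q_ca_{ic}^2=V$, take $p_{ic}=q_c(1+(1-\rho)\theta a_{ic})$. This belongs to $\mathcal P$, has cost at most $(1+\rho)(1-\rho)^2u\le u$ by Lemma 1, and attains $\langle a,p\rangle=(1-\rho)\sqrt{2uV}$.

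(a) Call an array $g$ centred if $\sum_tm_tg_{tc}=0$ for all $c$ and $\sum_cq_cg_{tc}=0$ for all $t$. The array $x_{tc}-1$ is centred. Hence $\chi(p)=\sqrt{\chi^2(p)}$ is the maximum of $\langle a,p\rangle$ over
$$a_{ic}=N^{-1/2}\sum_t\mu_{it}g_{tc},\qquad g\text{ centred},\qquad\sum_{t,c}m_tq_cg_{tc}^2=1.$$
These matrices satisfy the two centring conditions on $a$, and $\max|a_{ic}|\le(Nm_*q_*)^{-1/2}$. Also $\sum q_ca_{ic}^2\le\lambda$, with equality when $g$ is the product of a top eigenvector and a class contrast. The linear case gives
$$(1-\rho)\sqrt{2\lambda u}\le\Gamma_\chi(u)\le e^\rho\sqrt{2\lambda u}.$$
Whenever $R(p)\le u$, it follows that $|x_{tc}-1|\le\chi/\sqrt{w_{tc}}\le\rho e^\rho$, using $\lambda\le1$. Lemma 1 then gives $|J-\chi^2/2|\le\rho e^\rho\chi^2/2$, which proves (a).

(b) We have $\Phi=2\max_U\sum_{t\in U}(M_t^1-M_t^2)$. The corresponding matrices are $a_{ic}=2z_c\sum_{t\in U}(\mu_{it}-m_t)$, with $z_1=1/n_1$ and $z_2=-1/n_2$. They satisfy the centring conditions and $\max|a_{ic}|\le2h$. The largest value of $\sum q_ca_{ic}^2$ is $4h\tau^2$. Apply the linear case with $V=4h\tau^2$. $\square$

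## References

[1] Rajbongshi, S.K., Sathiyaseelan, N., Khan, S.I.: How fuzzy partitions stabilise feature selection: a variance–fuzziness analysis of profile-based filter scores. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-11748380/v1

[2] Paninski, L.: Estimation of entropy and mutual information. Neural Comput. 15, 1191–1253 (2003)

[3] Vinh, N.X., Epps, J., Bailey, J.: Information theoretic measures for clusterings comparison: is a correction for chance necessary? In: Proceedings of ICML (2009)

[4] Goldfeld, Z., Greenewald, K., Niles-Weed, J., Polyanskiy, Y.: Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inf. Theory 66, 4368–4391 (2020)

[5] Mardia, J., Jiao, J., Tánczos, E., Nowak, R.D., Weissman, T.: Concentration inequalities for the empirical distribution. arXiv:1809.06522

[6] Agrawal, R.: Finite-sample concentration of the multinomial in relative entropy. IEEE Trans. Inf. Theory (2020). arXiv:1904.02291

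[7] Sambale, H., Sinulis, A.: Concentration inequalities on the multislice and for sampling without replacement. arXiv:2010.16289

[8] Dilworth, S.J., Montgomery-Smith, S.J.: The distribution of vector-valued Rademacher series. Ann. Probab. 21, 2046–2052 (1993)

[9] Chatterjee, S., Dembo, A.: Nonlinear large deviations. Adv. Math. 299, 396–450 (2016)

[10] Eldan, R.: Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. Geom. Funct. Anal. 28, 1548–1596 (2018)

[11] Augeri, F.: A transportation approach to the mean-field approximation. arXiv:1903.08021

[12] Shekhar, S., Ramdas, A.: Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423

[13] Marton, K.: Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. Ann. Probab. 24, 857–866 (1996)

[14] Lehec, J.: Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Stat. 49, 885–899 (2013)

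[15] Hájek, J.: Limiting distributions in simple random sampling from a finite population. Publ. Math. Inst. Hung. Acad. Sci. 5, 361–374 (1960)

[16] Tishby, N., Pereira, F.C., Bialek, W.: The information bottleneck method. In: Proceedings of the 37th Allerton Conference, pp. 368–377 (1999)

[17] Ahlswede, R., Gács, P.: Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab. 4, 925–939 (1976)

[18] Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. 58, 13–30 (1963)

[19] Goldstein, L.: $L^1$ bounds in normal approximation. Ann. Probab. 35, 1888–1930 (2007)
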